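# The Price of Choosing the Regularization Parameter for Convex Penalties in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare a posteriori parameter choice in Tikhonov regularization with an oracle that knows the solution and picks the best parameter from a finite set. The operator is linear and injective, the data lie in a Hilbert space, and errors are measured in the norm of a Banach space. The penalty is any convex functional that vanishes only at zero and is bounded exactly on bounded sets. For bounded solutions we determine, up to constants, the best guarantee valid for all operators and discretizations. It is a modulus of continuity for minimizing the penalty along lines. A balancing rule attains it for deterministic noise. In finite dimensions, with two independent measurements, the rule attains it for Gaussian white noise up to a logarithmic factor in the oracle error.

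It follows that a Banach space carries a penalty with such a uniform oracle inequality if and only if it is isomorphic to a Hilbert space. In infinite-dimensional $L^p$, $1<p<\infty$, an oracle error $e$ can be turned into an error of order $e^{\min(p/2,\,2/p)}$, and no penalty allows a better exponent. In $L^1$, $L^\infty$ and $BV$, no penalty allows a uniform guarantee that tends to zero with $e$.

AMS-Classification: 47A52, 65J20, 46B20, 62G05

Keywords: Convex Tikhonov regularization, balancing principle, oracle inequality, metric projection, $L^p$-spaces

## 1 Introduction

We study the equation

$$Ax=y^0, \tag{1}$$

where $A$ is an injective bounded linear operator from a Banach space $\mathcal X$, or from a subspace of it, into a Hilbert space $\mathcal H$. Only a perturbed right-hand side $y=y^0+\eta$ is available. A standard way to stabilize (1) is Tikhonov regularization with a convex penalty $J$,

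$$x_\alpha(y)=\operatorname*{argmin}_z\ \tfrac12|Az-y|^2+\alpha J(z). \tag{2}$$

Typical penalties are powers of $L^p$ or Besov norms and the $BV$ norm, see [1], [2].

The quality of (2) depends on $\alpha$, and the best value depends on the unknown $x$. One would like a rule whose error is at most a constant times the error at the best parameter. For the quadratic penalty in a Hilbert space such rules exist, and they are called quasi-optimal [3]. A main tool for adaptive parameter choice is the balancing principle of Lepskii [4], brought to inverse problems in [5].

Bauer and Munk [6] asked whether balancing still works for total variation and for $L^p$ penalties with $p\ne2$. They showed that it works in any metric space once monotone bounds for the approximation error and the propagated noise are given, and they verified their noise assumptions for spectral cut-off in $l^p$. Their benchmark is the optimum of the sum of these two bounds. Later work in Banach spaces also compares with upper bounds. Variational source conditions are used in [7], and oracle properties of balancing principles are examined in [8]. Miller [9] bounds the error of the discrepancy principle, in any loss with a triangle inequality, by a modulus of continuity over source sets. Heuristic rules are treated in [10], and convergence to the metric generalized inverse in [11]. To our knowledge, it has not been determined how close a rule can come to the *actual* error of the best parameter in a norm that is not Hilbertian.

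The aim of this paper is to answer that question, uniformly over operators and discretizations. Let $J$ be convex, vanish only at zero, and be bounded exactly on bounded sets. We define a modulus $\omega(R,e)$, which measures how far the minimizer of $J$ on a line can move when the line is shifted by $e$. It involves neither the operator nor the noise.

* If the oracle error is at most $e$, a balancing rule has error at most $2\omega(\|x\|+4e,30e)$. No source condition is needed. There is a dimension-free version for discretized problems with white noise and two independent measurements (Theorem 16).
* No reconstruction method can guarantee more, apart from constants and a change of the radius $R$. Three-dimensional discretizations already show this (Theorem 9).
* Some penalty admits a uniform oracle inequality in the norm of $\mathcal X$ if and only if $\mathcal X$ is isomorphic to a Hilbert space (Theorem 19).
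* In infinite-dimensional $L^p$, $1<p<\infty$, the best guarantee over all such penalties is $e^{\min(p/2,2/p)}$, and the penalty $\|\cdot\|_p^p$ attains it. In $L^1$, $L^\infty$ and $BV$ there is no guarantee that tends to zero (Theorem 22).
* For the $l^p$ penalty, $1\le p<\infty$, $p\neq 2$, the loss in the exponent occurs for one fixed compact operator and one fixed solution along a sequence of noise levels (Theorem 23).

The lower bounds concern the worst operator, and particular operators may behave better. We do not claim that the rule is computationally efficient.

Selection by pairwise tests follows Birgé [12], and two data sets were used for balancing in [13]. The Hölder estimate in Lemma 7 is essentially Björnestål's bound for metric projections [14]. The passage from Lipschitz retractions to linear projections goes back to Lindenstrauss [15]. We claim no novelty for the purely geometric estimates. What is new is that they govern parameter choice.

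Section 2 fixes the setting and defines the modulus. Section 3 contains the matching lower and upper bounds. Section 4 evaluates the modulus in Hilbert and $L^p$ spaces.

## 2 Assumptions

### 2.1 Preliminaries and Notation

Let $(\mathcal X,\|\cdot\|)$ be a real Banach space of dimension at least three. Dual norms are also written $\|\cdot\|$, and the norm of $\mathcal H$ is $|\cdot|$. Brackets denote both the duality and the inner product. The positive constants $c$ and $C$ may change from line to line.

**Assumption 1** (Penalty)**.** *The functional $J:\mathcal X\to[0,\infty)$ is convex, and $J(x)=0$ if and only if $x=0$. A subset of $\mathcal X$ is bounded if and only if $J$ is bounded on it.*

In the sequel the word "penalty" always includes Assumption 1. A penalty is Lipschitz on bounded sets, and its subdifferential $\partial J$ is nowhere empty.

**Assumption 2** (Problem)**.** *The solution $x$ lies in a closed subspace $\mathcal X_0\subset\mathcal X$. The operator $A:\mathcal X_0\to\mathcal H$ is bounded, linear and injective. The minimum in (2), taken over $\mathcal X_0$, is attained for all $y$ and all $\alpha>0$. A finite set $\Lambda=\{\alpha_1,\dots,\alpha_N\}$ of parameters is given.*

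**Remark 3.** The subspace may be $\mathcal X$ itself or a discretization. Minimizers exist if $\mathcal X_0$ is reflexive, and they are unique because $A$ is injective. By the optimality condition and the Hahn–Banach theorem there is $\zeta\in\partial J(x_\alpha(y))$ with

$$\alpha\langle\zeta,g\rangle=\langle y-Ax_\alpha(y),Ag\rangle\qquad\text{for all }g\in\mathcal X_0. \tag{3}$$

### 2.2 Noise Behavior and the Oracle

In the *deterministic model* we observe $y$ with $|y-Ax|\le\delta$.

In the *stochastic model* $\mathcal H=\mathbb R^n$, and we observe $Y=Ax+\delta\xi$ and $Y'=Ax+\delta\xi'$, where $\xi,\xi'$ are independent standard Gaussian vectors. Such a pair can be produced from one measurement of level $\delta/\sqrt2$ by adding and subtracting artificial noise of that level. No constant below depends on $n$. We write $\kappa(\varepsilon)$ for the upper $\varepsilon$-quantile of $\mathcal N(0,1)$.

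In both models $\delta>0$ is known.

**Definition 4** (Oracle Error)**.** In the deterministic model put

$$e_\Lambda(x,\delta)=\sup_{|\eta|\le\delta}\ \min_{\alpha\in\Lambda}\|x_\alpha(Ax+\eta)-x\|.$$

In the stochastic model the oracle error is the random variable $\min_{\alpha\in\Lambda}\|x_\alpha(Y)-x\|$.

The oracle thus knows both the solution and the realized noise.

### 2.3 The Modulus of a Penalty

**Definition 5** (Modulus)**.** For $R,e>0$ let $\omega(R,e)$ be the supremum of $\|g\|$ over all $a,a',g\in\mathcal X$ such that

$$\|a\|\le R,\qquad \|a'-a-g\|\le e,\qquad \langle\zeta,g\rangle>0>\langle\zeta',g\rangle \tag{4}$$

for some $\zeta\in\partial J(a)$ and $\zeta'\in\partial J(a')$.

**Remark 6.** The lines $a+\mathbb Rg$ and $a'+\mathbb Rg$ are within distance $e$ of each other. On the first, $J$ is minimal at or behind $a$. On the second, it is minimal at or beyond $a'\approx a+g$. If $J$ is a power of a strictly convex norm, $\omega$ therefore describes the continuity of metric projections onto lines.

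**Lemma 7.** *The function $\omega$ is nondecreasing in both arguments, and $e\le\omega(R,e)<\infty$. Suppose that for some $\mu\le\nu$ we have, on every bounded set,*

$$c\|z-a\|^\nu\le J(z)-J(a)-\langle\zeta,z-a\rangle\le C\|z-a\|^\mu,\qquad\zeta\in\partial J(a). \tag{5}$$

*Then $\omega(R,e)\le C_Re^{\mu/\nu}$ for $e\le30$.*

*Proof.* Monotonicity is clear. For a unit vector $v$ and small $\varepsilon>0$, the choice $a=\varepsilon v$, $a'=-\varepsilon v$, $g=(e-2\varepsilon)v$ satisfies (4). Hence $\omega(R,e)\ge e$.

Given (4), put $k=a'-a-g$. From $\langle\zeta',g\rangle<0$ we get $J(a')<J(a'-g)=J(a+k)$. So $a'$, and with it $g$, stays in a bounded set. Together with $\langle\zeta,g\rangle>0$ the same inequality gives

$$J(a')-J(a)-\langle\zeta,a'-a\rangle<J(a+k)-J(a)-\langle\zeta,k\rangle .$$

Under (5) this yields $\|a'-a\|\le Ce^{\mu/\nu}$, and $\|g\|\le e+\|a'-a\|$. ∎

## 3 Rates

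### 3.1 Optimal Rate

We first show that no method can beat $\omega$. Since $J$ need not be strictly convex, we need a genericity statement.

**Lemma 8.** *Let $F$ be a finite-dimensional space, and let $f:F\to[0,\infty)$ be convex with $f(0)=0$ and bounded sublevel sets. Let $1\le m\le\dim F$. For almost every pair $(x,V)$ of a point $x\in F$ and a linear map $V:\mathbb R^m\to F$, the function $t\mapsto f(x+Vt)$ has minimum zero or a unique minimizer. For $f=J|_F$ the minimizer is unique for almost every pair.*

*Proof.* On the open set of full measure where $V$ is injective, the minimizers are locally bounded. Hence $M(x,V)=\min_tf(x+Vt)$ is locally Lipschitz there, and differentiable almost everywhere. Fix a point of differentiability and a minimizer $t$. For every linear $W$,

$$M(x-Wt,V+W)\le f(x+Vt)=M(x,V).$$

Therefore $\partial_VM[W]=\partial_xM[Wt]$ for all $W$. If there are two different minimizers, it follows that $\partial_xM=0$. As $M(\cdot,V)$ is convex and vanishes at $0$, this forces $M(x,V)=0$. For $f=J|_F$, the value zero is attained only at the origin. ∎

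**Theorem 9** (Lower Bound)**.** *For every penalty and every $R>0$ there is $R'$ with the following property. Let $0<e\le1$ and $0<s<\omega(R,e)$. Then there are a three-dimensional subspace $\mathcal X_0$, an invertible $A:\mathcal X_0\to\mathbb R^3$, numbers $\delta,\alpha^0,\alpha^1>0$, and $x^0,x^1\in\mathcal X_0$ of norm at most $R'$, such that*

$$\|x^0-x^1\|>\frac s2,\qquad|A(x^0-x^1)|\le\frac{\delta}{10},\qquad\sup_{|\eta|\le\delta}\|x_{\alpha^i}(Ax^i+\eta)-x^i\|\le4e\quad(i=0,1). \tag{6}$$

*In particular, for $\Lambda=\{\alpha^0,\alpha^1\}$ both solutions have oracle error at most $4e$, while every reconstruction method has worst-case error greater than $s/4$ at one of them.*

*Given $\varepsilon>0$, the same objects can be chosen so that in the stochastic model the oracle error exceeds $4e$ with probability less than $\varepsilon$ at both solutions. Every estimator then errs by more than $s/4$ with probability at least $1/3$ at one of them.*

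*If $\mathcal X$ is separable and uniformly convex and $J$ is a power of the norm, (6) can also be achieved with $\mathcal X_0=\mathcal X$ and $A$ compact and injective.*

*Proof.* **Two nearby lines.** Take $a,a',g$ as in (4) and $\gamma>0$ with $(1-2\gamma)\|g\|>s$. Then

$$J(a+\gamma g)>J(a),\qquad J(a'-\gamma g)>J(a'),\qquad\|a'-a-g\|<2e.$$

Let $\mathcal X_0$ be a three-dimensional subspace containing $a,a',g$. From now on we work in $\mathcal X_0$. Put $J_e(z)=\min_{\|v\|\le2e}J(z+v)$.

The strict inequalities above survive small perturbations. By Lemma 8 and Fubini's theorem we may therefore assume, with $\|a\|\le R+1$, that

* $J$ has a unique minimizer on each of the lines $\ell=a+\mathbb Rg$ and $\ell'=a'+\mathbb Rg$;
* $J_e$ has minimum zero or a unique minimizer on $\ell$.

By convexity the minimizers of $J$ are $a+t_1g$ with $t_1<\gamma$, and $a+k_1+t_2g$ with $t_2>1-\gamma$. Here $k_1=a'-a-g$.

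**A third line.** Let $z=a+t_0g+v$, with $\|v\|\le2e$, minimize $J$ on the cylinder $Z=\ell+\{v:\|v\|\le2e\}$. Then $z$ is the unique minimizer of $J$ on $z+\mathbb Rg$. This is clear if $z=0$, and otherwise it follows from the uniqueness for $J_e$.

One of $t_1,t_2$ differs from $t_0$ by more than $(1-2\gamma)/2$. Call the corresponding minimizer $u$. Then

$$u=z+k+h,\qquad\|k\|<4e,\qquad h\in\mathbb Rg,\qquad\|h\|>s/2 .$$

Put $x^0=u$ and $x^1=z+k$. Both $J(u)$ and $J(z)$ are at most $\max\{J(a),J(a+k_1)\}$. So $\|x^0\|$ and $\|x^1\|$ are bounded in terms of $J$ and $R$.

**The operator.** Suppose first that $z\ne0$. There is $\zeta\in\partial J(z)$ with $\langle\zeta,w-z\rangle\ge0$ for all $w\in Z$. It is nonzero on $\mathcal X_0$ and vanishes on $h$. Since $u$ is an interior point of $Z$,

$$\alpha^1:=\langle\zeta,k\rangle=\langle\zeta,u-z\rangle>0.$$

Choose a linear $B$ with kernel $\operatorname{span}(h,k)$, and put $A_0=(\zeta,B)$. Then $\ker A_0=\mathbb Rh$ and $A_0^*A_0(x^1-z)=\alpha^1\zeta$. Hence $z$ minimizes

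$$w\mapsto\tfrac12|A_0(w-x^1)|^2+\alpha^1J(w). \tag{7}$$

All minimizers of (7) have the same image under $A_0$ and the same penalty. So $z$ is the only one.

If $z=0$, let $A_0$ be any operator with kernel $\mathbb Rh$.

In both cases choose a functional $f$ with $\langle f,h\rangle=1$, and for $t>0$ put

$$A=A_t=(A_0,tf),\qquad\delta=10t,\qquad\alpha^0=t .$$

Then $A_t$ is injective, and $|A_t(x^0-x^1)|=t$.

**The oracle errors.** Fix $M\geq 10$. Let $t\to0$, with arbitrary noise $|\eta_t|\le Mt$.

For $w_t=x_{\alpha^0}(A_tu+\eta_t)$, comparison with $u$ gives

$$\tfrac12|A_t(w_t-u)-\eta_t|^2+tJ(w_t)\le\tfrac12M^2t^2+tJ(u).$$

Hence $\limsup J(w_t)\le J(u)$ and $A_0(w_t-u)\to0$. Every cluster point of $w_t$ thus minimizes $J$ on $u+\mathbb Rh$, so $w_t\to u$.

If $z\ne0$, the Tikhonov functionals for the data $A_tx^1+\eta_t$ and the parameter $\alpha^1$ converge to (7), uniformly on bounded sets. Their minimizers are bounded and therefore converge to $z$. The error tends to $\|k\|<4e$.

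If $z=0$, we have $J(x_\alpha(y))\le|y|^2/(2\alpha)$. A large fixed $\alpha^1$ then makes the error less than $4e$.

This proves (6) for small $t$. The data $Ax^0$ are admissible for both solutions, which gives the statement about reconstruction methods.

In the stochastic model choose $M$ with $\mathbb P\{10|\xi|>M\}<\varepsilon$. The two laws of $(Y,Y')$ are Gaussian, and their means differ by $\sqrt2/10$ standard deviations. Their total variation distance is less than $1/3$, and the claim follows.

In the uniformly convex case take $\mathcal X_0=\mathcal X$. Minimizers on lines are unique, so no perturbation is needed. Separability allows us to choose $B$ and $A_0$ compact. The limit arguments give weak convergence together with convergence of the norms, hence strong convergence. ∎

**Remark 10.** Theorem 9 does not contradict [6], where the benchmark is built from a monotone bound on the approximation error. In the example above, for small $t$, the error at $x^1$ is less than $4e$ for the parameter $\alpha^1$ and about $\|h\|$ for the smaller parameter $\alpha^0$. A monotone bound cannot follow this dip.

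### 3.2 Balancing Principle

We now construct a rule that attains $\omega$. The a priori noise bound of the classical principle is replaced by a quantity attached to each point of $\mathcal X_0$.

**Definition 11** (Resolution)**.** Let $r,\tau>0$. A point $z\in\mathcal X_0$ is *$(r,\tau)$-resolved* if for every $g\in\mathcal X_0$ with

$$r\|A^*Ag\|<\tau|Ag| \tag{8}$$

there are $a\in\mathcal X$ and $\zeta\in\partial J(a)$ with $\|a-z\|\le r$ and $\langle\zeta,g\rangle>0$. The *resolution* $r_\tau(z)$ is the infimum of all such $r$.

Condition (8) is symmetric under $g\mapsto-g$. It singles out directions about which the data say little. A point is resolved if in each of these directions the slope of the penalty takes both signs nearby.

Increasing $r$ preserves the property. Directly from the definition,

$$r_\tau(z')\le r_\tau(z)+\|z-z'\|,\qquad r_{t\tau}(z)\le t\,r_\tau(z)\quad(t\ge1). \tag{9}$$

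The function $r_\tau$ depends only on $A$, $J$ and $\tau$, so a parameter choice rule may use it. It is a lower bound for the oracle error.

**Lemma 12.** *Let $e>0$.*

*(a) If $e_\Lambda(x,\delta)\le e$, then $r_\delta(x)\le e$.*

*(b) If $\mathbb P\{\min_{\alpha\in\Lambda}\|x_\alpha(Y)-x\|>e\}<\varepsilon<1/2$, then $r_{\delta\kappa(\varepsilon)}(x)\le e$.*

*Proof.* Put $\tau=\delta$ in case (a) and $\tau=\delta\kappa(\varepsilon)$ in case (b). Let $g$ satisfy (8) with $r=e$. We claim that there are $\eta$ and $\alpha\in\Lambda$ with

$$\langle\eta,Ag\rangle\ge\tau|Ag|,\qquad\|x_\alpha(Ax+\eta)-x\|\le e .$$

In case (a) take $\eta=\delta Ag/|Ag|$. In case (b) the first condition holds for $\eta=\delta\xi$ with probability $\varepsilon$. The second holds, for some $\alpha$, with probability greater than $1-\varepsilon$. So the two events intersect.

For $a=x_\alpha(Ax+\eta)$, the subgradient in (3) satisfies

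$$\alpha\langle\zeta,g\rangle=\langle\eta,Ag\rangle+\langle A^*Ag,x-a\rangle\ge\tau|Ag|-e\|A^*Ag\|>0 .$$

Thus $x$ is $(e,\tau)$-resolved. ∎

Next we show that two resolved points are close unless a stable linear test separates them.

**Lemma 13.** *Let $z,z'$ be $(r,\tau)$-resolved. Suppose that $\langle b,A(z'-z)\rangle<4\tau$ for all $b\in\mathcal H$ with $|b|\le1$ and $r\|A^*b\|\le\tau$. Then*

$$\|z'-z\|\le8r+\omega(\|z\|+r,10r).$$

*Proof.* Put $h=z'-z$ and $\varphi(k)=|A(h-k)|$. The unit ball of $\mathcal H$ is weakly compact, so the minimax theorem gives

$$\inf_{k\in\mathcal X_0}\Big(\varphi(k)+\frac\tau r\|k\|\Big)=\max\Big\{\langle b,Ah\rangle:\ |b|\le1,\ \|A^*b\|\le\frac\tau r\Big\}<4\tau .$$

Choose $k_0$ with $\varphi(k_0)+\tau\|k_0\|/r<4\tau$, and put $\sigma=\tau/(2r)$. Ekeland's variational principle [16] yields $k\in\mathcal X_0$ with

$$\sigma\|k-k_0\|\le\varphi(k_0),\qquad\varphi(k')\ge\varphi(k)-\sigma\|k'-k\|\quad\text{for all }k'\in\mathcal X_0 .$$

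The first inequality gives $\|k\|\le8r$. Put $g=h-k$. If $g=0$ we are done.

Otherwise $Ag\ne0$, and $\varphi$ is differentiable at $k$ with derivative $-A^*Ag/|Ag|$. By the second inequality this derivative has norm at most $\sigma$. Hence $g$ and $-g$ satisfy (8). So there are points $a$ and $a'$, within distance $r$ of $z$ and $z'$ respectively, with subgradients satisfying $\langle\zeta,g\rangle>0>\langle\zeta',g\rangle$. Since $\|a'-a-g\|\le2r+\|k\|\le10r$, we obtain $\|g\|\le\omega(\|z\|+r,10r)$. ∎

**Definition 14** (Balancing Functional and Balancing Index)**.** Let $y,y'\in\mathcal H$ and $\tau>0$, and put $x_i=x_{\alpha_i}(y)$. For $i\ne j$ consider the set

$$\{b\in\mathcal H:\ |b|\le1,\ \langle b,A(x_j-x_i)\rangle\ge4\tau\}.$$

If it is empty, put $d_{ij}=0$. Otherwise let $b_{ij}$ be the element of least norm among those minimizing $\|A^*b\|$ on it, and put $d_{ij}=\tau/\|A^*b_{ij}\|$. In this case we say that *$j$ beats $i$* if

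$$\Big\langle y'-A\frac{x_i+x_j}2,\ b_{ij}\Big\rangle\ge0 .$$

With $\max\emptyset=0$, the balancing functional and the balancing index are

$$B(i)=\max\{d_{ij}:\ j\text{ beats }i\},\qquad\hat\imath=\operatorname*{argmin}_{1\le i\le N}\ \max\{r_\tau(x_i),B(i)\}.$$

Ties go to the smallest index.

We have $b_{ji}=-b_{ij}$ and $d_{ji}=d_{ij}$. Whenever $d_{ij}>0$, at least one of $i,j$ beats the other.

**Lemma 15** (Balancing Lemma)**.** *Let $e>0$. Suppose that $r_\tau(x)\le e$ and that $\|x_m-x\|\le e$ for some index $m$. Suppose also that $\langle y'-Ax,b_{mj}\rangle\le\tau$ whenever $d_{mj}>0$. Then*

$$\|x_{\hat\imath}-x\|\le2\,\omega(\|x\|+4e,30e).$$

*Proof.* If $d_{mj}>e$, then $e\|A^*b_{mj}\|<\tau$, and

$$\Big\langle y'-A\frac{x_m+x_j}2,b_{mj}\Big\rangle=\langle y'-Ax,b_{mj}\rangle+\langle A^*b_{mj},x-x_m\rangle-\tfrac12\langle b_{mj},A(x_j-x_m)\rangle<\tau+\tau-2\tau=0 .$$

So $j$ does not beat $m$, and therefore $B(m)\le e$. By (9), $r_\tau(x_m)\le2e$. The definition of $\hat\imath$ now gives $r_\tau(x_{\hat\imath})\le2e$ and $B(\hat\imath)\le2e$.

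If $\hat\imath=m$ there is nothing to prove. Otherwise $d_{m\hat\imath}\le\max\{B(m),B(\hat\imath)\}\le2e$. Hence Lemma 13 applies to $x_m$ and $x_{\hat\imath}$ with $r=3e$, and

$$\|x_{\hat\imath}-x\|\le25e+\omega(\|x\|+4e,30e).$$

By Lemma 7 the first term is at most the second. ∎

**Theorem 16** (Upper Bound)**.** *Let Assumptions 1 and 2 hold, and let $e>0$.*

*(a) In the deterministic model take $y'=y$ and $\tau=\delta$. If $e_\Lambda(x,\delta)\le e$, then*

$$\|x_{\hat\imath}-x\|\le2\,\omega(\|x\|+4e,30e).$$

*(b) In the stochastic model let $0<\varepsilon\le\varepsilon_0<1/2$, and take $y=Y$, $y'=Y'$ and $\tau=\delta\kappa(\varepsilon)$. Suppose that the oracle error exceeds $e$ with probability less than $\varepsilon_0$. Then with probability at least $1-\varepsilon_0-(N-1)\varepsilon$,*

$$\|x_{\hat\imath}-x\|\le2\,\omega(\|x\|+4\bar e,30\bar e),\qquad\bar e=\frac{\kappa(\varepsilon)}{\kappa(\varepsilon_0)}\,e .$$

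*In neither case does the rule depend on $e$ or on $\|x\|$.*

*Proof.* Part (a) follows from Lemma 12(a) and Lemma 15, because $|b_{mj}|\le1$.

For (b), Lemma 12(b) and (9) give $r_\tau(x)\le\bar e$. Let $m$ be the first index minimizing $\|x_i-x\|$. With probability at least $1-\varepsilon_0$ we have $\|x_m-x\|\le e\le\bar e$. The vectors $b_{mj}$ are Borel functions of $Y$, and hence independent of $\xi'$. Each of the at most $N-1$ events $\{\delta\langle\xi',b_{mj}\rangle>\tau\}$ therefore has probability at most $\varepsilon$. Now apply Lemma 15 with $\bar e$. ∎

**Remark 17.** For $\varepsilon=\varepsilon_0$ we have $\bar e=e$, and only the failure probability grows, by the factor $N$. For $\varepsilon=\varepsilon_0/N$ and $\varepsilon_0\le1/4$, the failure probability at most doubles and $\bar e\le Ce\sqrt{1+\ln N}$. We do not claim that this logarithm is sharp.

## 4 The Price of Parameter Choice in Hilbert and $L^p$ Spaces

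By Theorems 9 and 16 it remains to compute $\omega$. Given a penalty, fix

$$R_0>\sup\Big\{\|z\|:\ J(z)\le\sup_{\|w\|\le1}J(w)\Big\},$$

and abbreviate $\omega(e)=\omega(R_0,e)$.

### 4.1 Liftings

The modulus is defined through lines, but it controls subspaces of every finite dimension.

**Lemma 18.** *Let $E\subset F$ be finite-dimensional subspaces of $\mathcal X$. There is a map $L$ from the open unit ball of $F/E$ to $F$ such that $L(w)$ lies in the coset $w$, and*

$$\|L(w)-L(w')\|\le2\,\omega(e)\qquad\text{whenever }\|w-w'\|<e. \tag{10}$$

*Proof.* We may assume $E\ne\{0\}$. By Lemma 8 and Fubini's theorem there are subspaces $E_n\subset F$, with bases converging to a basis of $E$, such that $J$ has a unique minimizer on $v+E_n$ for almost every $v\in F$.

For each coset $w$ in the open unit ball choose a representative of norm less than one. Approximate it by points $v_n$ of norm less than one for which this uniqueness holds. Let $z_n(w)$ be the minimizer on $v_n+E_n$, so that $\|z_n(w)\|<R_0$. Define $L(w)$ as the limit of $z_n(w)$ along a fixed free ultrafilter. Then $L(w)\in w$.

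Let $\|w-w'\|<e$. For large $n$, the points $z=z_n(w)$ and $z'=z_n(w')$ satisfy $z'-z=g+k$ with $g\in E_n$ and $\|k\|<e$. If $g\ne0$, put $a=z+\gamma g$ and $a'=z'-\gamma g$ with small $\gamma>0$. By uniqueness, $J(a)>J(z)$ and $J(a')>J(z')$. So all subgradients at $a$ are positive on $g$, and all subgradients at $a'$ are negative on $g$.

Moreover $a'-a-(1-2\gamma)g=k$. Thus $(1-2\gamma)\|g\|\le\omega(e)$. Letting $\gamma\to0$, we get $\|z'-z\|\le e+\omega(e)\le2\omega(e)$. ∎

### 4.2 Oracle Inequalities

We say that a penalty *admits an oracle inequality* if there is a constant $C$ with the following property. For every problem as in Assumption 2 and every $\delta>0$, some map $y\mapsto\hat x(y)$ satisfies

$$\|\hat x(y)-x\|\le C\,e_\Lambda(x,\delta)\qquad\text{for all }x\in\mathcal X_0\text{ and all }y\text{ with }|y-Ax|\le\delta .$$

We use the theorem of Lindenstrauss and Tzafriri [17] in the following form. If all finite-dimensional subspaces of a Banach space are ranges of projections with uniformly bounded norms, then the space is isomorphic to a Hilbert space.

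**Theorem 19.** *A Banach space carries a penalty that admits an oracle inequality if and only if it is isomorphic to a Hilbert space.*

*Proof.* Let $J=\frac12|\cdot|^2$ for an equivalent Hilbert norm. With $k=a'-a-g$, condition (4) gives $\langle g+k,g\rangle<0$, and so $|g|<|k|$. Hence $\omega(R,e)\le Ce$ for all $R$ and $e$, and Theorem 16(a) applies.

Conversely, let $J$ admit an oracle inequality with constant $C$. Theorem 9 gives $\omega(e)\le16Ce$ for $e\le1$. So the map $L$ of Lemma 18 is locally $32C$-Lipschitz. By Rademacher's theorem it is differentiable at some point. Its derivative $D$ there is a linear right inverse of the quotient map $\pi:F\to F/E$, and $\|D\|\le32C$. Hence $P_F=I-D\pi$ projects $F$ onto $E$, with norm at most $1+32C$.

Fix $E$, and take the pointwise limit of $P_F$ along an ultrafilter that refines the inclusion order on the finite-dimensional spaces $F\supset E$. The limit exists because $E$ is finite-dimensional. It is a projection of $\mathcal X$ onto $E$ with the same bound. Now apply [17]. ∎

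**Remark 20.** For the Euclidean penalty on $\mathbb R^n$ and an arbitrary error norm with dual norm $\|\cdot\|_*$, condition (4) can be met precisely when $|g|^2<e\|g\|_*$. Hence

$$\omega(R,e)=e\,\sup_{g\neq 0}\frac{\|g\|\,\|g\|_*}{|g|^2}.$$

For the $l^p$ norm the supremum has order $n^{|1/2-1/p|}$. The upper bound is Hölder's inequality, and $g=(1,n^{-1/2},\dots,n^{-1/2})$ gives the lower bound. So even linear Tikhonov regularization has no dimension-free oracle inequality in $l^p$, $p\ne2$, for general operators.

### 4.3 The Exponent in $L^p$

Put

$$\theta_p=\min(p/2,\,2/p)\quad(1<p<\infty),\qquad\theta_1=\theta_\infty=0 .$$

We say that $\mathcal X$ *contains $l^p_n$ uniformly* if, for some $K$ and all $n$, it has a subspace that is $K$-isomorphic to $l_n^p$. Every infinite-dimensional $L^p$ space does. The space $BV$ contains $l^1_n$ uniformly, as disjointly supported functions show.

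We need two classical facts.

* Kashin's theorem [18]: for even $n$ there is a subspace $S\subset\mathbb R^n$ of dimension $n/2$ on which $\|v\|_2\le C\|v\|_1$. Here $\|v\|_p=(n^{-1}\sum|v_i|^p)^{1/p}$, and $C$ is absolute.
* Expanders, see [19]: for infinitely many $n$ there are graphs on $n$ vertices whose diameter and average distance are both of order $\ln n$, and such that every map $f$ from the vertices into $l^1$ satisfies

$$n^{-2}\sum_{v,v'}\|f(v)-f(v')\|_1\le C\max_{v\sim v'}\|f(v)-f(v')\|_1. \tag{11}$$

**Lemma 21.** *Let $1\le p\le\infty$, and let $\mathcal X$ contain $l^p_n$ uniformly. For every penalty there is $c>0$ with $\omega(e)\ge c\,e^{\theta_p}$ for $0<e\le1$.*

*Proof.* Since $\omega(e)\ge e$, the case $p=2$ is trivial, and in the other cases it suffices to treat small $e$. We may assume $\omega(e)\to0$ as $e\to0$, because otherwise the claim follows from monotonicity. Then the maps $L$ of Lemma 18 are continuous. We identify $F$ with $l^p_n$, which only affects constants.

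**The case $p>1$, $p\ne2$.** Use the normalized norms above. Put $E=S$ if $p<2$, and $E=S^\perp$ if $p>2$. In both cases

$$\operatorname{dist}_p(v,E)\le C\|v\|_2. \tag{12}$$

For $p<2$ this follows from $\|v\|_p\le\|v\|_2$. For $p>2$ it follows by duality, since on $E^\perp=S$ the norm with the conjugate exponent dominates $c\|\cdot\|_2$.

Choose $s>0$, independent of $n$, so that $L(v):=L(v+E)$ is defined on the ball $\{\|v\|_2\le s\}$. Let $U$ be uniformly distributed on the boundary of this ball. Let $\Pi$ be the orthogonal projection onto $E^\perp$.

The vector $L(U)-\Pi U$ lies in $E$ and is a function of $\Pi U$. The reflection $U\mapsto2\Pi U-U$ preserves the law of $U$. With the unnormalized scalar product we therefore get

$$\mathbb E\,L(U)\cdot U=\mathbb E\,\Pi U\cdot\Pi U=ns^2/2,\qquad\mathbb E\,(U-L(U))\cdot U=ns^2/2 .$$

Put $T(v)=L(v)$ if $p>2$, and $T(v)=v-L(v)$ if $p<2$.

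Let $\Delta$ be the supremum of $|T_i(v)-T_i(v')|$ over all $i$ and all $v,v'$ in the ball that differ only in coordinate $i$, and there by at most $s$. Let $U^{(i)}$ be $U$ with the sign of coordinate $i$ reversed. The segment from $U$ to $U^{(i)}$ splits into at most $1+2|U_i|/s$ such steps. Since $\mathbb EU_i^2=s^2$,

$$\frac{ns^2}2=\frac12\sum_i\mathbb E\,U_i\big(T_i(U)-T_i(U^{(i)})\big)\le\frac32ns\Delta .$$

Thus $\Delta\ge s/3$. So there are $v,v'$ that differ in a single coordinate by at most $s$, with $\|T(v)-T(v')\|_\infty\ge s/4$.

If $p>2$, the cosets of $v$ and $v'$ are at distance at most $Cn^{-1/2}$ by (12), whereas $\|L(v)-L(v')\|_p\ge cn^{-1/p}$.

If $p<2$, the cosets are at distance at most $Cn^{-1/p}$. The difference $T(v)-T(v')$ lies in $S$, so

$$\|T(v)-T(v')\|_p\ge c\|T(v)-T(v')\|_2\ge cn^{-1/2}.$$

As $\|v-v'\|_p\le sn^{-1/p}$, we get $\|L(v)-L(v')\|_p\ge cn^{-1/2}$ for large $n$.

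By (10), $\omega(Cn^{-1/2})\ge cn^{-1/p}$ in the first case and $\omega(Cn^{-1/p})\ge cn^{-1/2}$ in the second. This holds for all large even $n$, and monotonicity gives the claim.

**The case $p=1$.** Orient the edges of an expander on $n$ vertices. Let $F$ be the $l^1$ space over the edges, and let $E$ be the subspace of divergence-free flows. Fix a vertex $o$. Let $w_v$ be the coset of unit flows from $o$ to $v$, divided by $C\ln n$ so that it lies in the open unit ball of $F/E$.

The least $l^1$ norm of a unit flow between two vertices is their graph distance. Hence $\|w_v-w_{v'}\|$ is at most $C/\ln n$ for neighbours, and at least $c$ on average. Put $f(v)=L(w_v)$. Since $\|f(v)-f(v')\|\ge\|w_v-w_{v'}\|$, inequalities (10) and (11) give $\omega(C/\ln n)\ge c$ for infinitely many $n$. ∎

Together with Section 3 this gives the price of parameter choice in $L^p$.

**Theorem 22.** *(a) Let $\mathcal X=L^p$ with $1<p<\infty$, and let $J=\|\cdot\|^p/p$. In the deterministic model, for every problem as in Assumption 2,*

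$$\|x_{\hat\imath}-x\|\le C(p,R)\,e_\Lambda(x,\delta)^{\theta_p}\qquad\text{whenever }\|x\|\le R\text{ and }e_\Lambda(x,\delta)\le1 .$$

*In the setting of Theorem 16(b) the same bound holds with $\bar e$ in place of $e_\Lambda(x,\delta)$, with the probability stated there, provided $\bar e\le1$.*

*(b) Let $1\le p\le\infty$, let $\mathcal X$ contain $l^p_n$ uniformly, and let $J$ be any penalty. There are $c,R'>0$ such that for every $0<e\le1$ there is a three-dimensional problem with two solutions of norm at most $R'$ and oracle error at most $e$, at one of which every reconstruction method has worst-case error at least $c\,e^{\theta_p}$. The same holds in the stochastic model, with the probabilities stated in Theorem 9.*

*Proof.* For (a), the inequalities (5) hold with $\mu=\min(p,2)$ and $\nu=\max(p,2)$, see [20]. Combine Lemma 7 and Theorem 16. For (b), combine Lemma 21 and Theorem 9, applied with $e/4$. ∎

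### 4.4 A Single Operator

The problems in Theorem 9 depend on $e$. For the $l^p$ penalty they can be merged into one.

**Theorem 23.** *Let $\mathcal X=l^p$ with $1\le p<\infty$, $p\ne2$, and let $J=\|\cdot\|^p/p$. There are a compact injective operator $A:l^p\to l^2$ and null sequences $\delta_n,\varepsilon_n>0$ with the following property. For every sequence of maps $\hat x_n:l^2\to l^p$ there are $x\in l^p$ and data $y_n$ with $|y_n-Ax|\le\delta_n$ such that, for all $n$,*

$$\inf_{\alpha>0}\ \sup_{|\eta|\le\delta_n}\|x_\alpha(Ax+\eta)-x\|\le C\varepsilon_n,\qquad\|\hat x_n(y_n)-x\|\ge c\,\varepsilon_n^{\theta_p+1/n}.$$

*Proof.* **Three coordinates suffice.** Put $\phi=(1+s)^{p-1}-(1-s)^{p-1}$. For $p>2$ take

$$a=(1-s,1+s,0),\quad a'=(1+s,1-s,t),\quad g=(-s,s,t),\quad t^p=s^2 .$$

The two pairings in (4) are $s\phi$ and $t^p-s\phi$, and $a'-a-g=(3s,-3s,0)$. For $p<2$ take

$$a=(1,1,t),\quad a'=(1+s,1-s,-t),\quad g=(s,-s,t),$$

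with $t^p=2s^2$ if $p>1$, and $s=1/2$ if $p=1$. The pairings are $t^p$ and $s\phi-t^p$, and $a'-a-g=(0,0,-3t)$.

Since $\phi=2(p-1)s+o(s)$, the signs are as required for small $t$. Hence $\omega(3,e)\ge ce^{\theta_p}$ in $l^p_3$ for small $e$.

**The blocks.** Put $c_1=1$. Successively choose a small $e_n\le\min(1/2,c_n^n)$ and put $\varepsilon_n=c_{n+1}=c_ne_n$.

Apply Theorem 9 in $l^p_3$ with $e=e_n$, and rescale the solutions by $c_n$, using the homogeneity of $J$. We obtain invertible $3\times3$ matrices $A_n$, noise levels $\delta_n$, parameters $\alpha_n^0,\alpha_n^1$ and vectors $x_n^0,x_n^1$ of norm at most $R'c_n$. They satisfy

$$\|x_n^0-x_n^1\|\ge c\,c_ne_n^{\theta_p},\qquad|A_n(x^0_n-x^1_n)|\le\delta_n/10,$$

and the error at $x_n^\iota$ with parameter $\alpha_n^\iota$ is at most $4\varepsilon_n$ for all noise of norm at most $\delta_n$.

These properties persist if $A_n$ and $\delta_n$ are multiplied by $\sigma_n$, and the parameters by $\sigma_n^2$. Choose $\sigma_n$ inductively so small that $\|A_n\|\le2^{-n}$, $\delta_n\le2^{-n}$, and the following hold for all $i<n$ and all choices of the superscripts.

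1. In block $i$, with parameter $\alpha_n^\iota$ and noise of norm at most $\delta_n$, the error at either solution is at most $\varepsilon_n/n$.
2. We have $|A_nx_n^\iota|\le2^{-n}\delta_i$. In block $n$, with parameter $\alpha_i^\iota$ and data of norm at most $2\delta_i$, the regularized solution has norm at most $c_n$.

The first can be arranged because $A_i$ is invertible and $\alpha_n^\iota,\delta_n\to0$ as $\sigma_n\to0$. The second can be arranged because $A_n\to0$.

The block-diagonal operator $A=\bigoplus A_n$ is compact and injective, and (2) decouples over the blocks. Let $x=(x_n^{\iota_n})_n$ for any sequence $\iota_n\in\{0,1\}$. Use the parameter $\alpha_n^{\iota_n}$ at noise level $\delta_n$. The earlier blocks contribute an error of at most $\varepsilon_n$, and block $n$ at most $4\varepsilon_n$. The later blocks contribute at most $(1+R')\sum_{i>n}c_i\le2(1+R')\varepsilon_n$. This proves the first inequality.

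**The solution.** Choose $\iota_n$ inductively. Given $\iota_1,\dots,\iota_{n-1}$, put

$$y_n=(A_1x_1^{\iota_1},\dots,A_{n-1}x_{n-1}^{\iota_{n-1}},A_nx_n^0,0,0,\dots).$$

However the sequence continues, $|y_n-Ax|\le\delta_n/10+2^{-n}\delta_n\le\delta_n$. Choose $\iota_n$ so that $x_n^{\iota_n}$ is the farther of the two vectors from block $n$ of $\hat x_n(y_n)$. Then

$$\|\hat x_n(y_n)-x\|\ge c\,c_ne_n^{\theta_p}.$$

Finally, $e_n\ge\varepsilon_n$, and $\varepsilon_n\le c_n^{n+1}$ gives $c_n\ge\varepsilon_n^{1/n}$. This proves the second inequality. ∎
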